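# A short proof of exact duality over symmetric and homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that linear optimization over a symmetric cone of rank $r$ has an explicit exact dual built from Siegel cones of rank $r+1$. No constraint qualification is needed, and the proof applies to every pointed homogeneous cone. It rests on the fact that a homogeneous quadratic map without nontrivial zeros has a closed image. For products of real semidefinite cones the dual is exactly that of Pólik and Terlaky. For all other symmetric cones we show that their bilinear form can fail to give dual attainment. We replace it by a form on $n\times n$ matrices, where $n$ is the dimension of the cone. The number of Siegel cones and the barrier parameter are unchanged.

**Keywords** exact duality · Ramana dual · symmetric cones · homogeneous cones · Siegel cones

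## 1 Introduction

### 1.1 Background

Ramana [14] found an explicit dual for semidefinite optimization that has no gap and attains its value whenever the primal is feasible and bounded. Ramana, Tunçel and Wolkowicz [16] derived it from the facial reduction of Borwein and Wolkowicz [1]. Pólik and Terlaky [12] proposed a version for symmetric cones in which Siegel cones replace Schur complements. They asked whether it extends to all homogeneous cones.

The standard route to such results is Pataki's [10]. One finds the minimal cone by facial reduction and applies Slater's duality theorem to it. One then uses that the cone is nice, represents its tangent spaces, and rescales the certificates. Hu [7] recently used this route to obtain an exact dual with only Lorentz cones for second order conic problems. For semidefinite problems, the simplest treatments we know are those of Lourenço and Pataki [9] and Pataki [11]. Both bring the data to a normal form and then apply Slater's theorem.

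We prove the theorem of Pólik and Terlaky without minimal cones, Slater's theorem, niceness, tangent space formulas or normal forms. The auxiliary variables of the dual range over an increasing chain of right ideals in a matrix algebra. Once the chain stops growing, a certain quadratic map has no nontrivial zero, so its image is closed. Separation then gives both strong duality and the theorem of the alternative.

One correction to the statement is necessary. With the bilinear form printed in [12], dual attainment can fail for every symmetric cone other than a product of real semidefinite cones (Proposition 5.1). Theorem 4.1 proves the printed result for those products. With a different form, it proves the same conclusions for all homogeneous cones.

Several ingredients are borrowed. The increasing chain of subspaces, and the plan of reducing duality to closedness, go back to Ramana [14]. Klep and Schweighofer [8] approached exact duality through sums of squares and real radical ideals. Our compactness argument is the one used to show that cones of sums of squares modulo such ideals are closed; see Powers and Scheiderer [13]. Our contributions are the direct application of that argument to the extended dual and the choice of the Siegel cone.

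### 1.2 Notation

A cone is *proper* if it is closed, convex, pointed and has nonempty interior. The dual of a cone $\mathcal C$ is $\mathcal C^*$. A *face* of $\mathcal C$ is a nonempty convex subcone $\mathcal G$ such that $x,x'\in\mathcal C$ and $x+x'\in\mathcal G$ imply $x,x'\in\mathcal G$. It is *exposed* if $\mathcal G=\mathcal C\cap\{s\}^\perp$ for some $s\in\mathcal C^*$.

Throughout, $\mathcal K\subseteq\mathbb R^n$ is a proper cone, and $x\preceq x'$ means $x'-x\in\mathcal K^*$. The letter $\mathcal M$ denotes the algebra of all real block diagonal matrices with some fixed block sizes, equipped with the trace inner product.

### 1.3 Outline of the paper

Section 2 recalls why closedness implies exact duality. Section 3 constructs the Siegel cone. Section 4 states the dual and proves that it is exact. Section 5 treats special cases and gives the counterexample, and §6 concludes.

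## 2 Lagrange duality and closed cones

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, the primal problem is

$$\sup\{b^Ty:\ s=c-A^Ty\in\mathcal K\}.\tag{P}$$

When $y$ is feasible we call $s$ a *feasible slack*. For a convex cone $\mathcal E\supseteq\mathcal K^*$ consider

$$\inf\{\langle c,z\rangle:\ Az=b,\ z\in\mathcal E\}.\tag{D$_{\mathcal E}$}$$

The choice $\mathcal E=\mathcal K^*$ gives the Lagrange dual.

**Definition 2.1 (Exact dual)** A dual problem is *exact* if the following hold.

1. If (P) is feasible and bounded, then the dual has the same value and attains it. If (P) is unbounded, then the dual is infeasible.
2. (P) is infeasible if and only if the dual with $b=0$ has a feasible solution of value $-1$.

Put

$$\Lambda z=(Az,\langle c,z\rangle)\in\mathbb R^{m+1},\qquad e=(0,1)\in\mathbb R^{m+1},\qquad \mathcal N=\operatorname{Ker}\Lambda=\operatorname{Ker}(A)\cap\{c\}^\perp .$$

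Every feasible slack is orthogonal to $\mathcal N$. The next lemma is the classical Farkas argument.

**Lemma 2.1** *Problem* (D$_{\mathcal E}$) *is exact provided that*

1. *$\langle s,z\rangle\ge0$ for every feasible slack $s$ and every $z\in\mathcal E$, and*
2. *if $-e\notin\Lambda\mathcal E$, then the cone $\mathcal D=\Lambda\mathcal E+\mathbb R_+e$ is closed.*

*Proof* We have $\langle(-y,1),\Lambda z\rangle=\langle c-A^Ty,z\rangle$. Together with the first assumption and $\mathcal E\supseteq\mathcal K^*$, this shows that

$$y\text{ is feasible}\iff(-y,1)\in\mathcal D^*.\tag{2.1}$$

In particular weak duality holds, and $-e\notin\Lambda\mathcal E$ if (P) is feasible.

Conversely, if $-e\notin\Lambda\mathcal E$, then $\mathcal D$ is closed and does not contain $-e$. Separation gives a vector in $\mathcal D^*$ with positive last coordinate, so (P) is feasible by (2.1).

Finally, let (P) have a feasible point $y^0$ and a finite value $p$. If $(b,p)\notin\mathcal D$, some $h\in\mathcal D^*$ has $\langle h,(b,p)\rangle<0$. The last coordinate of $h$ is nonnegative. After adding a small positive multiple of $(-y^0,1)$ and scaling, we may assume $h=(-y,1)$. Then $y$ is feasible and $b^Ty>p$, a contradiction. Hence some $z\in\mathcal E$ has $Az=b$ and $\langle c,z\rangle\le p$, and weak duality gives equality. □

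## 3 Homogeneous cones and their Siegel cones

### 3.1 Classical facts

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self dual. The dual of a homogeneous cone is homogeneous of the same rank [18].

We use two classical structure theorems. The first is a Cholesky factorization, and the proof of the main theorem needs nothing else about T-algebras.

**Theorem 3.1 (Vinberg [18])** *Let $\mathcal C\subseteq\mathbb R^n$ be homogeneous. Then $\mathbb R^n$ can be identified with the Hermitian part of a T-algebra with involution $*$. The upper triangular elements form an $n$-dimensional subalgebra $\mathcal T$ with these properties.*

1. *$\mathcal C=\{uu^*:u\in\mathcal T\}$, and $uu^*=0$ only if $u=0$.*
2. *For each $t\in\mathcal T$ with positive diagonal there is a linear automorphism $g_t$ of $\mathcal C$ with $g_t(uu^*)=(tu)(tu)^*$ for all $u\in\mathcal T$. These maps form a group that is transitive on the interior of $\mathcal C$.*

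Let $B:\mathcal M\times\mathcal M\to\mathbb R^n$ be symmetric and bilinear, with $B(w,w)\in\mathcal C\setminus\{0\}$ for $w\ne0$. The form $B$ is *homogeneous* if some group of automorphisms of $\mathcal C$, transitive on the interior, has the following property: for each $g$ in it there is a linear map $\tilde g$ with $g(B(u,v))=B(\tilde gu,\tilde gv)$ for all $u,v$. The *Siegel cone* of $B$ is

$$\operatorname{SC}(\mathcal C,B)=\operatorname{cl}\{(x,w,\alpha):\ \alpha>0,\ \alpha x-B(w,w)\in\mathcal C\}.$$

By continuity, all its points satisfy $\alpha\ge0$, $x\in\mathcal C$ and $\alpha x-B(w,w)\in\mathcal C$.

**Theorem 3.2 (Siegel extension; see [18, 6])** *If $\mathcal C$ is homogeneous of rank $r$ and $B$ is homogeneous, then $\operatorname{SC}(\mathcal C,B)$ is a homogeneous cone of rank $r+1$.*

### 3.2 Constructing the bilinear form

**Definition 3.1 (Gram map)** A *Gram map* for a homogeneous cone $\mathcal C$ is a linear map $\Phi:\mathcal M\to\mathbb R^n$ such that

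1. $\Phi(w^T)=\Phi(w)$ for all $w$;
2. $\mathcal C=\{\Phi(ww^T):w\in\mathcal M\}$, and $\Phi(ww^T)=0$ only if $w=0$;
3. the form $B(u,v)=\Phi(uv^T)$ is homogeneous.

In particular, $\Phi$ sends the positive semidefinite matrices of $\mathcal M$ into $\mathcal C$.

*Example 3.1* If $\mathcal C$ is the cone of positive semidefinite matrices in $\mathcal M$, then $\Phi(w)=(w+w^T)/2$ is a Gram map. For homogeneity take $g(x)=txt^T$ and $\tilde gw=tw$, with $t\in\mathcal M$ invertible.

**Proposition 3.1** *Every homogeneous cone $\mathcal C\subseteq\mathbb R^n$ has a Gram map on $\mathcal M=\mathbb R^{n\times n}$. If $f_1,\dots,f_n$ is a basis of $\mathcal T$, one such map is*

$$\Phi(w)=\frac12\sum_{j,k}w_{jk}\,(f_jf_k^*+f_kf_j^*).\tag{3.1}$$

*Proof* Property 1 is clear. Read the $k$th column of $w$ as the element $u_k=\sum_jw_{jk}f_j$ of $\mathcal T$. Then

$$\Phi(ww^T)=u_1u_1^*+\dots+u_nu_n^*.$$

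Property 2 follows from Theorem 3.1, because $\mathcal C$ is convex and pointed. For property 3, let $\tilde g_t$ replace each $u_k$ by $tu_k$. Then $g_t(B(w,w))=B(\tilde g_tw,\tilde g_tw)$, and polarization finishes the proof. □

The adjoint of (3.1) is a semidefinite representation of $\mathcal C^*$ of the kind found by Chua [2] and Faybusovich [4]. Direct sums of homogeneous quadratic maps also appear in Graczyk and Ishi [5].

The next fact is due to Truong and Tunçel [17]. We need it only for one of the two bounds on the number of constraints. For completeness we include the usual argument for spectrahedra [15].

**Lemma 3.1** *If $\mathcal K$ is homogeneous, every face $\mathcal G$ of $\mathcal K^*$ is exposed.*

*Proof* Let $\Psi$ be a Gram map for $\mathcal K$, with adjoint $S$. Then $x\in\mathcal K^*$ if and only if the symmetric matrix $S(x)$ is positive semidefinite. Choose $g\in\mathcal G$ with $S(g)$ of maximal rank, and let $P$ be the orthogonal projector onto its kernel.

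A point $x\in\mathcal K^*$ is orthogonal to $\Psi(P)\in\mathcal K$ exactly when $S(x)P=0$. This holds for $x\in\mathcal G$, since otherwise $S(g+x)$ would have larger rank. Conversely, it implies $x\preceq\alpha g$ for large $\alpha$, and hence $x\in\mathcal G$. □

## 4 Exact duality for homogeneous cones

Let $\mathcal K$ be homogeneous. Fix a Gram map $\Phi$ for $\mathcal K^*$ and put $B(u,v)=\Phi(uv^T)$. Let $\ell$ be the largest number of strict inclusions in a chain of faces of $\mathcal K^*$, and fix an integer

$$L\ge\min\{\dim\mathcal N,\ \ell\}.\tag{4.1}$$

This includes the value of $L$ used in [12, Corollary 4.1]. The extended dual is

$$
\begin{aligned}
\inf\quad&\langle c,\,x^{L+1}+\Phi(w^{L+1})\rangle\\
&A\big(x^{L+1}+\Phi(w^{L+1})\big)=b,\\
&x^i+\Phi(w^i)\in\mathcal N,&&i=1,\dots,L,\\
&w^1=0,\\
&(x^1+\dots+x^{i-1},\,w^i,\,\alpha^i)\in\operatorname{SC}(\mathcal K^*,B),&&i=2,\dots,L+1,\\
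&x^i\in\mathcal K^*,&&i=1,\dots,L+1.
\end{aligned}\tag{ED}
$$

The disaggregated dual (ED′) has the Siegel constraints

$$(x^{i-1},w^i,1)\in\operatorname{SC}(\mathcal K^*,B),\qquad i=2,\dots,L+1,$$

in place of those above. In (ED′) the constraints $x^i\in\mathcal K^*$ with $i\le L$ are redundant and are dropped.

### 4.1 A chain of right ideals

We record the values that the variables can take. Start from $\mathcal X_0=\{0\}$, and for $i\ge1$ put

$$
\begin{aligned}
\mathcal W_i&=\{w\in\mathcal M:\ \Phi(ww^T)\preceq x\text{ for some }x\in\mathcal X_{i-1}\},\\
\mathcal X_i&=\{x\in\mathcal K^*:\ x+\Phi(w)\in\mathcal N\text{ for some }w\in\mathcal W_i\}.
\end{aligned}\tag{4.2}
$$

Thus $\mathcal W_1=\{0\}$. A *right ideal* is a linear subspace of $\mathcal M$ that is closed under right multiplication by $\mathcal M$.

**Lemma 4.1 (The chain)**

1. *The $\mathcal W_i$ are increasing right ideals, and the $\mathcal X_i$ are increasing convex cones.*
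2. *If $s\in\mathcal K$ is orthogonal to $\mathcal X_{i-1}$, then it is orthogonal to $\Phi(\mathcal W_i)$. Every feasible slack is orthogonal to all $\Phi(\mathcal W_i)$.*
3. *$\mathcal W_{L+2}=\mathcal W_{L+1}$.*

*Proof* 1. For $u,v\in\mathcal M$, the matrices

$$2uu^T+2vv^T-(u+v)(u+v)^T\qquad\text{and}\qquad\|v\|^2uu^T-(uv)(uv)^T$$

are positive semidefinite. Applying $\Phi$ shows that if $\mathcal X_{i-1}$ is a convex cone, then $\mathcal W_i$ is a right ideal. In turn $\mathcal X_i$ is a convex cone. The chains increase because $\mathcal X_0\subseteq\mathcal X_1$ and both steps in (4.2) preserve inclusions.

2. Let $w\in\mathcal W_i$. Then $\langle s,\Phi(ww^T)\rangle=0$, so for every real $\tau$

$$0\le\langle s,\Phi((I+\tau w)(I+\tau w)^T)\rangle=\langle s,\Phi(I)\rangle+2\tau\langle s,\Phi(w)\rangle .$$

Hence $\langle s,\Phi(w)\rangle=0$. If $s$ is a feasible slack, it is also orthogonal to $\mathcal N$, and therefore to $\mathcal X_i$. The second claim follows by induction.

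3. Suppose not. Since each $\mathcal W_i$ determines the next by the same rule, we have $\mathcal W_1\subsetneq\dots\subsetneq\mathcal W_{L+2}$. The set

$$\mathcal G_i=\{g\in\mathcal K^*:\ g\preceq x\text{ for some }x\in\mathcal X_i\}$$

is the smallest face of $\mathcal K^*$ containing $\mathcal X_i$, and it determines $\mathcal W_{i+1}$. So $\mathcal G_0\subsetneq\dots\subsetneq\mathcal G_{L+1}$, which gives $\ell>L$.

For $i=1,\dots,L+1$ choose $x^i\in\mathcal X_i\setminus\mathcal G_{i-1}$ and $w^i\in\mathcal W_i$ with $z^i=x^i+\Phi(w^i)\in\mathcal N$. By Lemma 3.1, some $s\in\mathcal K$ exposes $\mathcal G_{i-1}$. Parts 1 and 2 give $\langle s,z^j\rangle=0$ for $j<i$, while $\langle s,z^i\rangle=\langle s,x^i\rangle>0$. Thus the $z^i$ are linearly independent, and $\dim\mathcal N>L$ as well. This contradicts (4.1). □

From now on let

$$\mathcal W=\mathcal W_{L+1},\qquad\mathcal E=\mathcal K^*+\Phi(\mathcal W).$$

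The next lemma is the central step.

**Lemma 4.2 (Closedness)** *If $-e\notin\Lambda\mathcal E$, then $\mathcal D=\Lambda\mathcal E+\mathbb R_+e$ is closed.*

*Proof* Write an arbitrary matrix in $\mathcal M$ as $u+w$, with $u\in\mathcal W^\perp$ and $w\in\mathcal W$. Since $\mathcal W$ is a right ideal,

$$\Phi((u+w)(u+w)^T)-\Phi(uu^T)=\Phi(w(2u+w)^T)\in\Phi(\mathcal W).$$

Let $\pi$ be the orthogonal projection of $\mathbb R^{m+1}$ whose kernel is $\Lambda\Phi(\mathcal W)$. The identity shows that $\mathcal D$ is the preimage under $\pi$ of the image of the quadratic map

$$q(u,\rho)=\pi\big(\Lambda\Phi(uu^T)+\rho^2e\big),\qquad(u,\rho)\in\mathcal W^\perp\times\mathbb R .$$

Suppose $q(u,\rho)=0$. Then $\Lambda(\Phi(uu^T)+\Phi(w))=-\rho^2e$ for some $w\in\mathcal W$. The hypothesis forces $\rho=0$, so $\Phi(uu^T)\in\mathcal X_{L+1}$. Therefore $u\in\mathcal W_{L+2}=\mathcal W$, and $u=0$.

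By compactness of the unit sphere, there is a $\delta>0$ with $\|q(\xi)\|\ge\delta\|\xi\|^2$ for all $\xi$. If $q(\xi_k)$ converges, then $(\xi_k)$ is bounded and has a convergent subsequence. Hence the image of $q$ is closed, and so is $\mathcal D$. □

**Theorem 4.1 (Exact duality)** *Let $\mathcal K$ be a homogeneous cone, for instance a symmetric cone. Let $\Phi$ be a Gram map for $\mathcal K^*$, such as* (3.1)*, and let $L$ satisfy* (4.1)*. Then* (ED) *and* (ED′) *are homogeneous cone optimization problems, and both are exact duals of* (P)*.*

*Proof* The first claim follows from Theorem 3.2, since products of homogeneous cones are homogeneous.

Lemma 4.1(2) and Lemma 4.2 verify the two assumptions of Lemma 2.1, so (D$_{\mathcal E}$) is exact. It remains to check that in both duals the constraints other than the first let $x^{L+1}+\Phi(w^{L+1})$ range over exactly $\mathcal E$.

Take a solution of these constraints. We have $w^1\in\mathcal W_1$. Suppose $w^j\in\mathcal W_j$ for all $j\le i$, where $i\le L$. Then $x^1,\dots,x^i$ lie in the convex cone $\mathcal X_i$, so either Siegel constraint gives $w^{i+1}\in\mathcal W_{i+1}$. By induction $w^{L+1}\in\mathcal W$.

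Conversely, take any $x^{L+1}\in\mathcal K^*$ and $w^{L+1}\in\mathcal W$. Reading (4.2) backwards produces $x^L,w^L,\dots,x^1,w^1$ that satisfy these constraints of (ED′). With all $\alpha^i=1$ they also satisfy those of (ED). □

### 4.2 Size and complexity of the dual

The optimal barrier parameter of a homogeneous cone equals its rank [6]. Problem (ED′) uses $L$ Siegel cones and one copy of $\mathcal K^*$. If $\mathcal K$ has rank $r$, the parameter is therefore

$$r+L(r+1),$$

the value stated in [12].

One can always take $L\le n$. With (3.1), each $w^i$ has $n^2$ entries, and the coefficients of $\Phi$ are read from the multiplication table of the T-algebra. Given that table, the dual is explicit and has polynomial size. For a product of cones, $\Phi$ can be chosen separately on each factor.

## 5 Special cases

### 5.1 Semidefinite optimization

Let $\mathcal K$ be a product of real semidefinite cones, and take $\Phi$ from Example 3.1. Then $\mathcal M$ is the T-algebra of $\mathcal K$, and $B(u,v)=(uv^T+vu^T)/2$. Problems (ED) and (ED′) are precisely the two duals of [12]. Writing the Siegel constraints of (ED′) as Schur complements gives Ramana's dual.

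### 5.2 The other symmetric cones

In [12] the auxiliary variables $w^i$ range over the T-algebra of $\mathcal K$, and the form is $B(u,v)=(uv^*+vu^*)/2$. In our notation, $\Phi(w^i)$ is replaced by the Hermitian part of $w^i$. The diagonal entries of a T-algebra are real, and this leaves the $w^i$ too little freedom.

**Proposition 5.1** *Let $\mathcal K$ be a symmetric cone that is not isomorphic to a product of real semidefinite cones, equipped with its standard T-algebra. There is an instance of* (P) *with optimal value $0$ for which neither dual of* [12] *has a feasible solution of value $0$, for any $L$.*

*Proof* By the classification of symmetric cones [3], some factor of $\mathcal K$ is a Lorentz cone of dimension at least $4$, or a cone of complex, quaternion or octonion Hermitian matrices of order at least $3$. Its T-algebra consists of matrices with real diagonal whose other entries lie in a Euclidean space, with conjugation, containing $\mathbb C$. Place

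$$c=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad a=\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}$$

in the leading corner of this factor, with zeros elsewhere. Consider $\sup\{y:c-ya\in\mathcal K\}$. The corner has determinant $-y^2$, so the only feasible point is $y=0$.

For $w$ in the T-algebra we have

$$\langle c,ww^*\rangle=\sum_k|w_{1k}+w_{2k}|^2 .$$

If this vanishes, the first two rows of $w$ are opposite. Then $w_{21}=-w_{11}$, $w_{12}=-w_{22}$ and $(ww^*)_{12}$ are all real. Thus

$$\langle c,ww^*\rangle\le0\quad\Longrightarrow\quad\langle c,w\rangle=\langle a,w\rangle=\langle a,ww^*\rangle=0.\tag{5.1}$$

Take a feasible solution of either dual. Suppose $\langle c,w^j\rangle=0$ for all $j\le i$, where $i\le L$. The linear constraints give $\langle c,x^j\rangle=0$ for these $j$. The Siegel constraint then gives $\langle c,w^{i+1}(w^{i+1})^*\rangle\le0$. Starting from $w^1=0$ and using (5.1), we obtain $\langle c,w^{L+1}\rangle=\langle a,w^{L+1}\rangle=0$.

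If the objective value is $0$, then $\langle c,x^{L+1}\rangle=0$. Writing $x^{L+1}=tt^*$ and applying (5.1) gives $\langle a,x^{L+1}\rangle=0$. This contradicts the first dual constraint, $\langle a,x^{L+1}+w^{L+1}\rangle=1$. □

The argument in [12] breaks at its equation (4.16), which treats an automorphism of the cone as multiplicative on the T-algebra.

### 5.3 Second order conic optimization

Choose coordinates in which

$$\mathcal K^*=\{x\in\mathbb R^n:\ x_1x_2\ge\|x_{3:n}\|^2,\ x_1,x_2\ge0\}.$$

A triangular element $u=(\lambda,\mu,v)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ has $uu^*=(\lambda^2+\|v\|^2,\ \mu^2,\ \mu v)$. So (3.1) becomes

$$\Phi(w)=\Big(\operatorname{tr}w-w_{22},\ \ w_{22},\ \ \tfrac12(w_{2j}+w_{j2})_{j=3}^n\Big).$$

Its Siegel cone has rank $3$ in every dimension.

For $n=4$, identify $x$ with the Hermitian matrix that has diagonal $(x_1,x_2)$ and upper right entry $x_3+\mathrm ix_4$. Return to the instance in Proposition 5.1. Let $w$ have fourth column $(0,1,-1,0)^T$ and zeros elsewhere. Then $\Phi(w)=a/2$ and $\Phi(ww^T)=(1,1,-1,0)\in\mathcal N$. Taking $w^{L+1}=w$, $x^L=\Phi(ww^T)$ and all other variables zero gives a feasible solution of (ED′) with value $0$.

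## 6 Conclusions and a further question

Exactness of the Siegel cone dual follows from the stabilization of a chain of right ideals and a compactness argument. Self duality is never used, so the theorem also gives the extension to homogeneous cones asked for in [12, §6].

The general construction uses $n^2$ auxiliary variables in each Siegel cone, while $O(n)$ suffice for real semidefinite cones. We do not know whether an exact dual with Siegel cones of rank $r+1$ and dimension $O(n)$ exists for every symmetric cone.
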